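# Reflective Hamiltonian Monte Carlo from a Corner: An Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Reflective Hamiltonian Monte Carlo (ReHMC) can be exponentially slower than Hit-and-Run on a polytope in John's position. We cut an arbitrarily small neighbourhood of one vertex of the regular $d$-simplex with $O(d^2)$ half-spaces. The resulting polytope contains a ball such that, from each of its points, all but a $2^{-\Omega(d)}$ fraction of the billiard trajectories make $2^{\Omega(d)}$ reflections before they leave the corner. Started in this ball, ReHMC needs $2^{\Omega(d)}$ boundary-oracle calls to sample uniformly, for every step size, walk length and cap on the number of reflections. The same holds for the Billiard Walk, and for ReHMC on a unit-covariance Gaussian at every stable step size. Hit-and-Run samples uniformly from the same start in polynomial time. Thus the reflection parameter $\ell$ in the analysis of ReHMC has no bound that is polynomial in the dimension, the number of facets, the sandwiching ratio and the logarithm of the warmness.

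## 1. Introduction

Random walks that reflect at the boundary are a practical way to sample from a log-concave density $\pi(x)\propto e^{-f(x)}$ on a polytope $K\subset\mathbb R^d$. Chalkis, Fisikopoulos, Papachristou and Tsigaridas (2021) study one such walk, ReHMC, and find it much faster than Hit-and-Run (H&R) on many polytopes, including simplices. They state a mixing bound of $\widetilde O(\kappa d^2\ell^2\log(1/\varepsilon))$ steps, where $\kappa$ is the condition number of $f$ and $\varepsilon$ is the accuracy. The warmness $\beta$ of the start enters their argument only through $\log\log\beta$.

The parameter $\ell$ is an *assumed* high-probability bound on the number of reflections in a step. It appears both in the number of steps and in the cost of each step. The authors observe small reflection counts, and conjecture that the counts are polynomial for cubes and balls. To turn their result into a running-time guarantee like that of H&R, one would bound $\ell$ polynomially on rounded polytopes, or else reject the steps that reflect too often. We prove that neither is possible.

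**Our Contribution.** We construct a polytope with $O(d^2)$ facets that agrees with the regular simplex away from one vertex. From a small ball near that vertex, a *random* direction produces exponentially many reflections, except with exponentially small probability (Theorem 1).

As a result, ReHMC is slow however it is tuned (Theorem 2). Without a cap, its first step takes exponential time. With a subexponential cap, it rejects exponentially many proposals in a row. With a step size small enough to avoid the reflections, it does not move far enough. The start has $\log\beta=O(d^4)$, so H&R mixes in polynomial time.

A variant has at most $3d$ facets, sandwiching ratio at most $\sqrt{2d}$ and a $2^d$-warm start, and still forces $2^{\Omega(d^{1/4})}$ oracle calls (Corollary 1). In the other direction, we show that for the uniform target $\ell$ grows at most like $\beta^{1/3}$ (Proposition 1).

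Single trajectories with exponentially many reflections were found by Burago and Ivanov (2021). They need finely tuned velocities, which a sampler almost never draws. Our main new ingredient is a convex *collimator* with polynomially many facets, which turns a random velocity into a finely tuned one.

**Notation.** We write $\mathbb B(x,r)$ for the Euclidean ball and $v_E$ for the orthogonal projection of $v$ on a subspace $E$. The sandwiching ratio $\gamma$ of $K$ is the ratio $R/r$ of the radii of concentric balls containing $K$ and contained in $K$. A body is in John's position if its largest inscribed ellipsoid is a ball. A distribution is $\beta$-warm if its density with respect to the target $\Pi$ is at most $\beta$.

A *wall* is a constraint $\nu^\top x\ge -b$. Its *normal* $\nu$ points inward and need not be a unit vector. A reflection adds a positive multiple of $\nu$ to the velocity. By unfolding, the directions from a fixed point that eventually hit two walls at once lie in countably many hyperplanes, and we ignore this null set. Except in Proposition 1, $d$ exceeds a large absolute constant. We do not optimize constants.

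## 2. Related Work

**Samplers with Reflections.** Leapfrog integration with reflections is described by Neal (2011) and by Afshar and Domke (2015). Chevallier, Pion and Cazals (2022) prove convergence bounds for reflected HMC and apply it to volume computation. The Billiard Walk of Gryazina and Polyak (2014) follows a trajectory of exponentially distributed length and discards it if it exceeds a reflection cap, usually $10d$. They note that the cap can be reached in a cone, but conclude from their examples that "a polyhedral corner is not a problem" for their walk, in contrast to H&R. Our example shows the opposite behaviour.

**Continuous Dynamics.** Eberle and Lörler (2024) show that reflected Hamiltonian dynamics with velocity refreshment relax, on convex domains, in time of the order of the square root of the Poincaré constant. Liu, Peng, Stepin and Tang (2026) simulate a related process with membership queries. Their bound on the elapsed time is logarithmic in $\beta$, while their bound on the simulation cost is linear in $\beta$. For ReHMC and the Billiard Walk, we show that the cost cannot be polylogarithmic in $\beta$. Kroupa, Csányi and Handley (2025) study a different obstruction, namely resonances under inexact reflections.

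**Hit-and-Run.** Lovász and Vempala (2006) prove that, from a $\beta$-warm start, H&R is $\varepsilon$-close to uniform in total variation after $O(d^2\gamma^2\log(\beta/\varepsilon))$ steps.

**Counting Collisions.** Sinai (1978) showed that the number of reflections in a fixed polyhedral cone is bounded. Burago, Ferleger and Kononenko (1998) and Chen (2006) give explicit upper bounds, which are at least exponential in the number of walls. The closest work to ours is that of Burago and Ivanov (2021). They obtain a trajectory with $2^n-1$ reflections in a cone close to the orthant of $\mathbb R^n$, by letting each new wall reverse the trajectory built so far. Our Lemma 4 is their doubling idea, written in closed form and with an explicit tolerance. We know of no earlier superpolynomial lower bound for random directions in a rounded polytope with polynomially many facets.

## 3. Algorithm and Lower Bound

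We first fix the algorithm and the cost model. We then describe the three parts of the construction and state the main results. The proofs are in the Supplementary Material.

### 3.1 ReHMC

**Discretization.** An iteration at $x$ draws $v\sim\mathcal N(0,I_d)$, performs $w$ leapfrog steps of size $\eta$, and applies the Metropolis filter. A leapfrog step sets $\hat v=v-\frac\eta2\nabla f(x)$, follows the billiard trajectory from $(x,\hat v)$ for time $\eta$, and ends with a second half-update of the velocity.

The text and the pseudocode of Chalkis et al. give different formulas for the reflected position. We use the standard specular rule, in which the particle continues from the point of impact for the remaining time.

We allow a cap $\ell\in\mathbb N\cup\{\infty\}$. A proposal is rejected as soon as one of its leapfrog steps exceeds $\ell$ reflections.

**Oracle model.** Each straight segment of a trajectory costs one call to the boundary oracle. A step of H&R costs two calls.

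### 3.2 Mixing Time Analysis

The particle passes through a *funnel*, a *collimator* and a *counter*, which are placed at increasing distances from its starting point. Every wall is a global constraint, so the main task is to keep the particle from returning to a wall of an earlier part.

**Coordinates.** We identify $\mathbb R^d$ with the hyperplane $\{x\in\mathbb R^{d+1}:x_0+\dots+x_d=0\}$. Put $g_k=e_k-e_0$. The regular simplex and its unit axis at the vertex $0$ are

$$S=\operatorname{conv}(0,g_1,\dots,g_d),\qquad \tau=\frac{g_1+\dots+g_d}{\sqrt{d(d+1)}}.$$

We call a normal $\nu$ *admissible* if $\nu^\top g_k\ge\frac12\nu^\top\tau\ge0$ for all $k$. Walls with admissible normals will cut $S$ only near $0$. We have $\tau^\top g_k\ge1$, and every $y\perp\tau$ has $y_0=0$. Hence, for $y\perp\tau$,

$$s\tau+y\ \text{ is admissible if } s\ge0 \text{ and } y_k\ge-s/2\text{ for all }k. \tag{1}$$

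Let $n=\lfloor d/10^6\rfloor$ and let $D$ be the power of two in $(d/4,d/2]$. Take $n+1$ non-constant rows of the Sylvester–Hadamard matrix of order $D$, divide them by $\sqrt D$, and place them on the coordinates $1,\dots,D$. This gives orthonormal vectors $a,h_1,\dots,h_n$ orthogonal to $\tau$. Define

$$F=\operatorname{span}(\tau,a,h_1,\dots,h_n),\qquad \|\nu\|_\circ=|\nu^\top a|+\sum_j|\nu^\top h_j|.$$

Since $\sqrt D\ge500\sqrt n$, criterion (1) implies that

$$\nu\in F\text{ is admissible if }\ \|\nu\|_\circ\le250\sqrt n\;\nu^\top\tau. \tag{2}$$

Finally, put $q(\phi)=\tau\cos\phi+a\sin\phi$. We write the projection of a velocity $v$ on $\operatorname{span}(\tau,a)$ in polar form as $\varrho(v)\,q(\chi(v))$.

**The Funnel.** The first part gathers a constant fraction of the kinetic energy in the plane $\operatorname{span}(\tau,a)$ and points it slightly away from the axis. Let $u=q(-\frac14)$ and $u'=q(\frac\pi2-\frac14)$, and set

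$$o_i=e_{D+i}-\frac1D\sum_{k=1}^De_{D+k}+\frac u{\sqrt D}\quad(1\le i\le D),\qquad \bar\nu=5u'-u.$$

The vectors $o_i$ are orthonormal and orthogonal to $u'$, and their sum is $\sqrt D\,u$. The funnel is

$$Q_0=\{x:\ o_i^\top x\ge-2\text{ for all }i,\ \ \bar\nu^\top x\ge-4^d\}.$$

**Lemma 1 (App. A).** *The normals of $Q_0$ are admissible. Let $\|x\|\le1$, $v\sim\mathcal N(0,I_d)$ and $R_0=2^{5d}$. With probability $1-2^{-\Omega(d)}$, the trajectory from $(x,v)$ in $Q_0$ reaches, within length $R_0-1$, a velocity $v^{(0)}$ such that*

$$\chi(v^{(0)})\in[0.09,0.15],\qquad\varrho(v^{(0)})\ge\|v^{(0)}\|/9,\qquad o_i^\top v^{(0)}>0\ \text{ for all }i. \tag{3}$$

**The Collimator.** A paraboloid sends all rays from its focus in one direction. Its tangent planes do so approximately, and by the classical correspondence with Voronoi diagrams (Edelsbrunner and Seidel, 1986) each ray selects the plane best suited to it. We need the following version, which tolerates a displaced source.

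**Lemma 2 (App. B.1).** *Let $E$ be a subspace, $0<\theta\le1$ and $R>0$. Let $q\in E$ be a unit vector, and let $P\subset E$ be a finite set of unit vectors, each at distance at least $\theta$ from $q$. Define*

$$Q(P,q,\theta,R)=\{x:\ (q-p)^\top x\ge-10^4R/\theta^2\ \text{ for all }p\in P\}.$$

*This set contains $\mathbb B(0,R)$ in its interior. Suppose that $\|x\|\le R$, that $\|v_E\|\ge\|v\|/10>0$, and that $v_E/\|v_E\|$ is within $\theta/50$ of $P$. Then the trajectory from $(x,v)$ reflects within length $(10^6\theta^{-4}-1)R$. This reflection changes only $v_E$, and afterwards $v_E/\|v_E\|$ is within $\theta/25$ of $q$.*

Exponential precision in one reflection would require exponentially many walls. We therefore treat one coordinate $h_j$ at a time and halve its error in each stage. Each stage also turns the beam a little towards the axis, which keeps it away from all earlier walls.

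Number the pairs $(j,i)$ with $1\le j\le n$ and $0\le i\le4n$ lexicographically as $k=1,\dots,J$. Start with $I_0=[0.09,0.15]$. For the stage $k$ that corresponds to $(j,i)$, put

$$\Delta_k=\frac{2^{-i}}{100n},\qquad\phi_k=\min I_{k-1}-\Delta_k,\qquad I_k=\Big[\phi_k-\frac{\Delta_k}{10},\ \phi_k+\frac{\Delta_k}{10}\Big].$$

Let $s_k=\pi/2$ if $i=0$, and $s_k=\Delta_k/5$ otherwise. Take the coarsest regular grid of mesh at most $\Delta_k/100$ in the rectangle $I_{k-1}\times[-s_k,s_k]$, corners included. Let $P_k$ be its image under

$$(\chi,s)\mapsto q(\chi)\cos s+h_j\sin s. \tag{4}$$

With $\theta_k=\Delta_k/2$, define

$$Q_k=Q(P_k,q(\phi_k),\theta_k,R_{k-1}),\qquad R_k=10^6\theta_k^{-4}R_{k-1}.$$

The intervals $I_k$ move to the left, and $\min I_k=\min I_{k-1}-1.1\Delta_k$. Since $\sum_k\Delta_k\le0.02$, we have $I_k\subset[0.068,0.09]$ for $k\ge1$.

**Lemma 3 (App. B.2).** *The polyhedron $Q_1\cap\dots\cap Q_J$ has $O(n^2)$ walls and the following properties.*

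*(a) Each of its normals $\nu$ lies in $F$, is admissible, and satisfies*

$$\nu^\top q(\phi)\ge\frac{\|\nu\|}{100\sqrt n}\qquad\text{for all }\phi\in[-\tfrac14,\,0.03]. \tag{5}$$

*(b) A particle in $\mathbb B(0,R_0)$ whose velocity satisfies (3) reflects once on each of $Q_1,\dots,Q_J$, in this order, within length $R_J-R_0$. All its velocities have $\chi\in[0.068,0.15]$. The last velocity $v$ satisfies*

$$v_F=\varrho(v)\,\big(q(\phi_J)+e\big),\qquad\varrho(v)\ge\|v\|/10,\qquad\|e\|\le16^{-n}/100.$$

**The Counter.** In the last part, the signs of the velocity coordinates count in binary. The vectors

$$\hat h_j=h_j-\frac1n\sum_{k=1}^nh_k+\frac1{\sqrt n}\,q\big(0.03-\tfrac\pi2\big)\qquad(1\le j\le n)$$

are orthonormal, lie in $F$, and are orthogonal to $q(0.03)$. Put

$$\nu_j=\hat h_j-\sum_{i<j}4^{i-j}\hat h_i,\qquad\psi=-\sum_{j=1}^n4^j\hat h_j.$$

**Lemma 4 (App. C).** *In $\operatorname{span}(\hat h_1,\dots,\hat h_n)$, consider the polyhedron $\{y:\nu_j^\top y\ge-8^j/2\text{ for all }j\}$. Every trajectory in it with $\|y(0)\|\le1/4$ and $\|\dot y(0)-\psi\|\le2^{-n-1}$ makes $2^n-1$ reflections before time $2^n$.*

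**Main Result.** We join the three parts, shrink them, and place them at the vertex of $S$.

**Theorem 1 (App. D).** *There are absolute constants $c,C>0$ such that the following holds for all large $d$ and all $\delta\in(0,\frac12]$. There are a polytope $K\subset S$ with at most $Cd^2$ facets and a ball $B\subset K\cap\mathbb B(0,\delta)$ of radius at least $\delta\,2^{-Cd^3}$ such that:*

1. *$S\setminus K\subset\mathbb B(0,\delta)$. In particular, $K$ is in John's position and $\gamma\le d$.*
2. *For every $x\in B$ and all but a $2^{-cd}$ fraction of directions, the billiard trajectory from $x$ makes at least $2^{\lfloor d/10^6\rfloor}-1$ reflections within length $\delta$.*

**Theorem 2 (Main Result, App. E).** *There is an absolute constant $c_1>0$ such that the following holds for all large $d$. Let $K$ and $B$ be given by Theorem 1 with $\delta=4^{-d}$, and let $f\in C^1(K)$ satisfy $G=\sup_K\|\nabla f\|\le d$. Run ReHMC from any distribution on $B$, with any walk length $w$, any cap $\ell\in\mathbb N\cup\{\infty\}$, and any step size $\eta>0$ such that $\eta G\le c_1\sqrt d$.*

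*Then, with probability at least $1-2^{-c_1d}$, every state reached within the first $2^{c_1d}$ oracle calls lies in $\mathbb B(0,2^{-d/2})$. This ball has target probability at most $2^{-d}$. Hence any sample output within this budget is at total variation distance $1-2^{-\Omega(d)}$ from $\Pi$.*

The experiments of Chalkis et al. use the unit-covariance Gaussian centred at the Chebyshev centre. On $K$ this target has $\kappa=1$ and $G\le1$. Theorem 2 then covers every $\eta\le c_1\sqrt d$, which for large $d$ includes the whole leapfrog stability range $\eta<2$.

**Implications for Uniform Sampling.** For the uniform target $G=0$, so every step size is covered.

**Corollary 1 (App. E).** *Let the target be uniform and let $d$ be large.*

*(a) On the polytope of Theorem 2, from the uniform distribution on $B$, ReHMC and the Billiard Walk need $2^{\Omega(d)}$ oracle calls to reach total variation distance $1/2$, for every choice of their parameters. H&R needs $O(d^8)$.*

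*(b) There is a polytope in John's position, with at most $3d$ facets and $\gamma\le\sqrt{2d}$, and a $2^d$-warm start from which both walks need $2^{\Omega(d^{1/4})}$ oracle calls, for every choice of their parameters. H&R needs $O(d^4)$.*

The warmness in (b) is below the level $(\kappa\gamma)^d$ that the analysis of Chalkis et al. allows for its own start.

## 4. Discussion

**Billiard Behaviour.** Although $\ell$ is not polylogarithmic in the warmness, it is sublinear in it.

**Proposition 1 (App. F).** *Let $d\ge3$ and let $K$ be a polytope with $\mathbb B(0,r)\subset K\subset\mathbb B(0,R)$. Suppose that the initial position and direction are jointly $\beta$-warm with respect to the uniform distribution on $K\times\mathbb S^{d-1}$. Then the number $N$ of reflections within length $\Lambda$ satisfies*

$$\Pr[N>t]\le\beta\left(\frac{\sqrt d\,(\Lambda+2R)}{rt}\right)^3\qquad\text{for all }t>0.$$

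For ReHMC with a uniform target, warmness is preserved along the chain and $\Lambda=\eta\|v\|$. Since $(\mathbb E\|v\|^3)^{1/3}\le\sqrt{d+1}$, each leapfrog step respects the bound

$$\ell=\sqrt d\,\big(\eta\sqrt{d+1}/r+2\gamma\big)\,(\beta/\varepsilon)^{1/3}$$

with probability at least $1-\varepsilon$. An exponentially large $\beta$ is therefore necessary in Theorem 1.

**The Exceptional Directions.** Let $\mathbb B(0,r)\subset K\subset\mathbb B(0,R)$ and $x\in K$. A ray from $x$ that meets $\mathbb B(0,r/2)$ travels at least $r/2$ without reflecting. That ball lies in $\mathbb B(x,2R)$, so such rays form at least a $(4\gamma)^{-d}$ fraction of all directions. Thus, for small $\delta$, the fraction $2^{-cd}$ in Theorem 1 is optimal up to a factor $O(\log d)$ in the exponent.

**The Cube.** The construction cannot be placed at the vertex $0$ of $[0,1]^d$. A wall that cuts off only this vertex has a normal with positive coordinates. All normals near the vertex then have non-negative inner products with each other. So each such wall is hit at most once before the particle reaches a facet $x_k=1$.

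**Scope.** Our bounds are asymptotic, assume exact arithmetic, and concern a worst-case start. They do not apply to the truncated Gaussian start proposed by Chalkis et al., and they do not conflict with the reported experiments. They show that a polynomial guarantee for that start would have to use more than its exponential warmness bound.

## 5. Conclusions & Future Work

Neither rounding nor a reflection cap gives ReHMC the logarithmic dependence on warmness that H&R has. Up to polynomial factors in the other parameters, the worst-case number of reflections per step lies between $\exp(\Omega(\log^{1/4}\beta))$ and $\beta^{1/3}$. Closing this gap for polytopes with few facets remains open. Our lower bound also does not cover step sizes that adapt to the position or are spread over many scales, and it would be interesting to know whether these restore polynomial mixing from a corner.

# Supplementary Material

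## A. Proof of Lemma 1

**Admissibility.** We have $o_i^\top\tau=\cos(\frac14)/\sqrt D$, and the component of $o_i$ orthogonal to $\tau$ has all coordinates at least $-1/D$. So (1) applies. Moreover,

$$\bar\nu^\top q(\chi)=5\sin(\chi+\tfrac14)-\cos(\chi+\tfrac14)\ge0.26\qquad\text{for }\chi\in[0,0.15]. \tag{6}$$

Taking $\chi=0$ and using $\|\bar\nu\|_\circ\le6$, we see that (2) applies to $\bar\nu$.

**The good event.** The variables $\xi_i=o_i^\top v$ and $Z=u'^\top v$ are independent standard Gaussians. Put

$$A=\frac1{\sqrt D}\sum_i|\xi_i|,\qquad Y=\frac{A-5Z}{13},\qquad\xi_i'=|\xi_i|-\frac Y{\sqrt D}.$$

Consider the event

$$A\ge\frac{\sqrt D}2,\qquad|Z|\le\frac{\sqrt D}{2000},\qquad\|v\|\le2\sqrt d,\qquad\min_i\min\{|\xi_i|,|\xi_i'|\}\ge2^{-d}.$$

The variable $A$ is a 1-Lipschitz function of $v$ with mean $\sqrt{2D/\pi}$. By Gaussian concentration, the first three conditions fail with probability $2^{-\Omega(d)}$. Given $\xi$, each $\xi_i'$ is Gaussian with standard deviation $5/(13\sqrt D)$. So the last condition fails with probability $O(D^{3/2}2^{-d})$. From now on we assume the event, on which $|Z|\le A/1000$.

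**Before the wall $\bar\nu$.** The normals $o_i$ are orthonormal, so a reflection on $o_i$ only flips the sign of the velocity component along $o_i$. The initial distance to each of these walls is at most 3. By time $3\cdot2^d$, these components have therefore become $|\xi_i|$. Until then $\|x\|\le1+6\sqrt d\,2^d$, so the wall $\bar\nu$ has not been reached.

The planar part of the velocity is now $Au+Zu'$. Its inner product with $\bar\nu$ is $5Z-A\le-1$. The particle thus hits $\bar\nu$ within a further time $2\cdot4^d$, at a point of norm at most $8^d$.

**After the wall $\bar\nu$.** Since $\|\bar\nu\|^2=26$, this reflection adds $Y\bar\nu$ to the velocity. The components along the $o_i$ become $\xi_i'$. The component along $u'$ becomes

$$Z+5Y=(5A-12Z)/13\in[0.383A,\ 0.386A].$$

Further reflections on the $o_i$ leave this component unchanged and flip the negative $\xi_i'$. The component along $u$ therefore stays between

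$$\frac1{\sqrt D}\sum_i\xi_i'=A-Y\ge0.922A\qquad\text{and}\qquad\frac1{\sqrt D}\sum_i|\xi_i'|\le A+Y\le1.078A.$$

Since $5\cdot0.383>1.078$, the particle keeps moving away from the wall $\bar\nu$. After a further time $2^d(8^d+2)$, all components along the $o_i$ are positive. The total length travelled is less than $R_0-1$.

The tangent of the angle from $u$ to the planar velocity lies in $[0.355,0.419]\subset[\tan0.34,\tan0.40]$. Hence $\chi\in[0.09,0.15]$. Finally, $\varrho\ge0.922A\ge0.23\sqrt d\ge\|v\|/9$. ∎

## B. The Collimator

### B.1 Proof of Lemma 2

Put $b=10^4R/\theta^2$. The claim about $\mathbb B(0,R)$ follows from $\|q-p\|\le2$. Rescale time so that $\omega=v_E$ is a unit vector, and choose $p_0\in P$ with $\|\omega-p_0\|\le\theta/50$. Then

$$(p_0-q)^\top\omega=\tfrac12\big(\|\omega-q\|^2-\|\omega-p_0\|^2\big)\ge0.48\,\theta^2.$$

So some wall is hit, and the first hitting time $t$ satisfies

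$$\frac{4000R}{\theta^2}\le\frac{b-2R}2\le t\le\frac{b+2R}{0.48\,\theta^2}\le\frac{3\cdot10^4R}{\theta^4}.$$

The speed is at most 10, which gives the bound on the length.

Let $p$ label the wall that is hit. Then $(p-q)^\top(x+tv)=b\ge(p_0-q)^\top(x+tv)$, and hence $(p_0-p)^\top\omega\le2R/t$. It follows that

$$\|\omega-p\|^2=\|\omega-p_0\|^2+2(p_0-p)^\top\omega\le\frac{\theta^2}{2500}+\frac{\theta^2}{1000}\le\Big(\frac\theta{25}\Big)^2.$$

The reflection with normal $q-p$ is an isometry that fixes $E^\perp$ and maps $p$ to $q$. It therefore maps $\omega$ to within $\theta/25$ of $q$. ∎

### B.2 Proof of Lemma 3

**Number of walls.** The first grid has $O(n^2)$ points. The other $n-1$ grids with $i=0$ have $O(n)$ points each. The $4n^2$ grids with $i\ge1$ have $O(1)$ points each.

**Part (a).** Consider a normal $\nu=q(\phi_k)-p$ of $Q_k$, where $p=q(\phi_k+\sigma)\cos s+h_j\sin s$. Here $\sigma\in[\Delta_k,0.1]$ and $|s|\le\pi/2$. We have $\|\nu\|^2=2-2\cos s\cos\sigma$, so $\|\nu\|\ge0.99\Delta_k$.

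Let $\phi\in[-\frac14,\phi_k]$ and $\alpha=\phi_k-\phi\in[0,0.34]$. Then

$$\nu^\top q(\phi)=\cos\alpha-\cos s\cos(\alpha+\sigma)=\tfrac12\|\nu\|^2\cos\alpha+\cos s\sin\alpha\sin\sigma. \tag{7}$$

The first term on the right is at least $0.47\|\nu\|^2$, and the second is non-negative. In particular,

$$\nu^\top q(\phi)\ge0.4\,\Delta_k\|\nu\|\qquad\text{for all }\phi\in[-\tfrac14,\phi_k]. \tag{8}$$

To prove (5), let $\phi\le0.03$, so that $\alpha\ge0.038$. If $\cos s<1/2$, then $\|\nu\|>1$ and the first term of (7) suffices. Otherwise, (7) gives

$$\nu^\top q(\phi)\ge0.47\|\nu\|^2+0.018\Delta_k.$$

- If $i=0$, the AM–GM inequality bounds this below by $0.18\sqrt{\Delta_k}\,\|\nu\|=0.018\|\nu\|/\sqrt n$.
- If $i\ge1$, then $\sigma\le1.4\Delta_k$ and $|s|\le0.2\Delta_k$. So $\|\nu\|\le1.6\Delta_k$, and $0.018\Delta_k\ge0.011\|\nu\|$.

This proves (5). Since $\|\nu\|_\circ\le\sqrt2\|\nu\|$, admissibility follows from (2) and from (5) at $\phi=0$.

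**Part (b).** Let $v^{(l)}$ be the velocity after $l$ reflections, and let $j(k)$ be the first entry of the pair numbered $k$. We prove the following by induction on $l\ge1$.

(i) The $l$-th reflection is on $Q_l$ and occurs within total length $R_l-R_0$.

(ii) $\chi(v^{(l)})\in I_l$ and $|h_{j(l)}^\top v^{(l)}|\le\varrho(v^{(l)})\tan(\Delta_l/10)$.

(iii) $\varrho(v^{(l)})\ge\varrho(v^{(l-1)})\cos(\Delta_l/10)$.

Suppose that these statements hold up to some $l\ge0$. We first draw their consequences. Since $\prod_k\cos(\Delta_k/10)\ge0.99$, the planar speed $\varrho$ never falls below $0.99$ times an earlier value. In particular, $\varrho(v^{(l)})\ge\|v^{(l)}\|/10$.

The component along $h_j$ changes only in the stages with $j(k)=j$, and $\Delta_k$ decreases along these stages. So (ii) gives

$$|h_{j(k)}^\top v^{(l)}|\le\varrho(v^{(l)})\,\Delta_k/9\qquad\text{for all }1\le k\le l. \tag{9}$$

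For these $k$ we also have $0.068\le\chi(v^{(l)})\le\phi_k+\Delta_k/10$. Put $E_k=\operatorname{span}(\tau,a,h_{j(k)})$. The projection of $v^{(l)}/\varrho(v^{(l)})$ on $E_k$ is then within $\Delta_k/4$ of $q(\phi)$, where $\phi=\min\{\chi(v^{(l)}),\phi_k\}$. By (8), $v^{(l)}$ has a positive inner product with every normal of $Q_k$. Hence the particle is moving away from all walls of $Q_1,\dots,Q_l$.

Now let $l<J$, and write the direction of the projection of $v^{(l)}$ on $E_{l+1}$ in the form (4). Its parameters lie in $I_l\times[-s_{l+1},s_{l+1}]$, by (ii) or, for $l=0$, by (3). The map (4) is 1-Lipschitz, so this direction is within $\Delta_{l+1}/100=\theta_{l+1}/50$ of $P_{l+1}$.

By Lemma 2, the particle reaches a wall of $Q_{l+1}$ within length $R_{l+1}-R_l$. During this flight it stays in $\mathbb B(0,R_{l+1})$, which is interior to all later $Q_k$. This proves (i) for $l+1$.

After the reflection, the projected direction makes an angle at most $\Delta_{l+1}/10$ with $q(\phi_{l+1})$. In the parameters (4), the cosine of this angle is $\cos s\cos(\chi-\phi_{l+1})$. So both $|s|$ and $|\chi-\phi_{l+1}|$ are at most $\Delta_{l+1}/10$, which is (ii). The reflection preserves the norm of the projection on $E_{l+1}$, and this norm is at least $\varrho(v^{(l)})$. This gives (iii).

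Finally, apply (9) with $l=J$ to the last stage of each $j$. Together with (ii), it yields

$$\|e\|\le\Delta_J/10+\sqrt n\,\Delta_J/9\le16^{-n}/100.\qquad∎$$

## C. Proof of Lemma 4

**The exact trajectory.** Put $\rho_j(t)=\operatorname{dist}(t,2^j\mathbb Z)$ and $T_j=2^{j-1}+2^j\mathbb Z$. Define

$$y^*(t)=-\sum_j4^j\rho_j(t)\,\hat h_j.$$

This path starts at $0$ with velocity $\psi$. Its slack in the $j$-th constraint is

$$\nu_j^\top y^*(t)+\frac{8^j}2=4^j\operatorname{dist}(t,T_j)+\sum_{i<j}4^{2i-j}\rho_i(t). \tag{10}$$

Since $T_j\subset2^i\mathbb Z$ for $i<j$, the slack vanishes exactly on $T_j$. Every integer $t\in[1,2^n-1]$ belongs to exactly one $T_j$ with $j\le n$.

Just before such a time, the first $j$ components of the velocity form the vector

$$\sum_{i<j}4^i\hat h_i-4^j\hat h_j=-4^j\nu_j.$$

At time $t$ these components change sign, and the others do not change. This is the reflection with normal $\nu_j$. So $y^*$ is a billiard trajectory with one reflection at each of the times $1,\dots,2^n-1$.

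**Stability.** We have $\|\nu_j\|<2$. By (10), $y^*(t)$ is at distance more than 1 from wall $j$ whenever $\operatorname{dist}(t,T_j)\ge1/2$. We show that, up to time $2^n-\frac12$,

$$\|y(t)-y^*(t)\|\le\tfrac14+t\,2^{-n-1}<1,$$

and that the velocities differ by at most $2^{-n-1}$ at half-integer times. This holds on $[0,\frac12]$, where neither path meets a wall.

Suppose that it holds up to time $k-\frac12$, and let $k\in T_j$. On $[k-\frac12,k+\frac12]$, first ignore all walls except wall $j$. Each path is then a straight line composed with the map that folds space across this wall. The fold is 1-Lipschitz, so the distance bound persists. Consequently $y$ meets no other wall, and ignoring those walls was justified.

At time $k+\frac12$, the straight line of $y^*$ is more than 1 beyond wall $j$. So the straight line of $y$ has crossed it too. Both velocities have undergone the same reflection, and their distance is unchanged. This completes the induction and shows that $y$ reflects once in each interval. ∎

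## D. Proof of Theorem 1

**Aiming at the counter.** One more wall steers the collimated beam. Put

$$q_0=q(0.03),\qquad\lambda=8^{-n}/2,\qquad\hat q=\frac{q_0+\lambda\psi}{\|q_0+\lambda\psi\|},\qquad\nu^*=\hat q-q(\phi_J).$$

Since $\psi\perp q_0$, we have $\|\hat q-q_0\|\le\|\lambda\psi\|\le2^{-n}$. Since $\phi_J\in[0.068,0.09]$, we get $0.03\le\|\nu^*\|\le0.1$ and $\|\nu^*\|_\circ\le0.1$. For $\phi\in[-\frac14,0.03]$,

$$\nu^{*\top}q(\phi)\ge\cos(0.03-\phi)-\cos(\phi_J-\phi)-2^{-n}\ge1-\cos0.038-2^{-n}\ge5\cdot10^{-4}.$$

So $\nu^*$ satisfies (5), and it is admissible by (2). With $\theta=0.03$, define

$$Q_{J+1}=Q(\{q(\phi_J)\},\hat q,\theta,R_J),\qquad R_{J+1}=10^6\theta^{-4}R_J,$$

$$Q_{J+2}=\{x:\nu_j^\top x\ge-4R_{J+1}\cdot8^j/2\text{ for all }j\},\qquad R_{J+2}=200\cdot16^nR_{J+1}.$$

The coefficients of $\nu_j$ in the basis $(\hat h_i)$ have sum at least $2/3$ and absolute sum at most $4/3$. As $\|\hat h_i\|_\circ\le3$, we obtain $\|\nu_j\|_\circ\le4$. Moreover,

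$$\nu_j^\top q(\phi)\ge\frac{2\sin(0.03-\phi)}{3\sqrt n}\ge\frac{0.019}{\sqrt n}\qquad\text{for }\phi\in[-\tfrac14,0].$$

Hence $\nu_j$ is admissible by (2), and $\nu_j^\top u>0$.

**Joining the parts.** Let $T=Q_0\cap\dots\cap Q_{J+2}$. It has $O(d^2)$ walls, all with admissible normals and positive offsets $b$, and it contains $\mathbb B(0,1)$. For $k\ge1$, the set $Q_k$ contains $\mathbb B(0,R_{k-1})$ in its interior. There are $O(n^2)$ ratios $R_k/R_{k-1}$, each of size $2^{O(n)}$, so $R_{J+2}=2^{O(d^3)}$.

Fix $\|x\|\le1$ and a velocity in the event of Lemma 1. Form a path by running the billiard successively in $Q_0$, in $Q_1\cap\dots\cap Q_J$, in $Q_{J+1}$ and in $Q_{J+2}$. Lemmas 1 and 3 describe the first two pieces.

By Lemma 2 with $E=F$, the third piece ends with a reflection inside $\mathbb B(0,R_{J+1})$. This reflection maps $q(\phi_J)$ to $\hat q$. Afterwards,

$$v_F=\varrho'\,(q_0+\lambda\psi+e'),\qquad\varrho'\ge\|v\|/20,\qquad\|e'\|\le16^{-n}/50.$$

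For the fourth piece, project on $\operatorname{span}(\hat h_1,\dots,\hat h_n)$, divide positions by $4R_{J+1}$, and rescale time so that velocities are divided by $\varrho'\lambda$. Since $\|e'\|/\lambda\le2^{-n-1}$, Lemma 4 applies. It gives $2^n-1$ reflections within length

$$\|v\|\cdot\frac{4R_{J+1}2^n}{\varrho'\lambda}\le160\cdot16^nR_{J+1}.$$

These reflections fix $q_0$. So, throughout the fourth piece,

$$\|v_F/\varrho'-q_0\|\le2^{1-n}. \tag{11}$$

The whole path has length at most $R_{J+2}-1$.

**The path is the billiard trajectory in $T$.** By the choice of the radii, no piece reaches a wall of a later part. It remains to exclude the walls of earlier parts.

- *Walls $o_i$.* Every normal $\nu$ used after the funnel lies in $F$ and has $\nu^\top u>0$. For the collimator and for $\nu^*$, this is (5) at $\phi=-\frac14$. Thus $o_i^\top\nu=u^\top\nu/\sqrt D>0$. The component $o_i^\top v$ is positive by (3), and it can only increase.
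- *Wall $\bar\nu$.* After the funnel we have $\bar\nu^\top v>0$, by (6), Lemma 3(b) and (11).
- *Walls of $Q_1,\dots,Q_{J+1}$.* The third piece has velocity $v^{(J)}$, which moves away from all collimator walls, as shown in App. B.2. In the fourth piece, (5) and (11) give, for each normal $\nu$ of these sets,
$$\nu^\top v\ge\varrho'\|\nu\|\Big(\frac1{100\sqrt n}-2^{1-n}\Big)>0.$$

**Placing $T$ in the simplex.** The inscribed ball of $S$ has centre $\sqrt{d/(d+1)}\,\tau$ and radius $1/\sqrt{d(d+1)}$. Put $z=\delta\tau/4$. Shrinking the inscribed ball towards $0$ shows that $\mathbb B(z,\delta/(4d))\subset S$. Define

$$\mu=\frac\delta{8dR_{J+2}},\qquad K=S\cap(z+\mu T),\qquad B=\mathbb B(z,\mu).$$

The rescaled paths stay in $\mathbb B(z,\delta/(8d))$, so they meet no facet of $S$. They have length less than $\delta$. A billiard path depends only on the direction of its initial velocity, and the direction of a standard Gaussian is uniform. This proves item 2.

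For item 1, let $x=\sum_k\alpha_kg_k\in S$ with $\|x\|\ge\delta$. Then $\sum_k\alpha_k\ge\delta/\sqrt2$. Every admissible $\nu$ satisfies

$$\nu^\top x\ge\tfrac12\,\nu^\top\tau\sum_k\alpha_k\ge\nu^\top z.$$

So $x\in z+\mu T$, and hence $x\in K$. In particular, $K$ contains the inscribed ball of $S$. This ball is the largest ellipsoid in $S$, and therefore also in $K$. The circumradius of $S$ is $d$ times its inradius, so $\gamma\le d$. ∎

## E. Proof of Main Result (Theorem 2) and Corollary 1

We may assume that $c\le10^{-6}$ in Theorem 1. Put $c_1=c/10$ and $W=\lfloor2^{c_1d}\rfloor$, so that $W<2^n-1$. Within $W$ oracle calls there are at most $W$ iterations and at most $W$ leapfrog steps. Condition on the start $x\in B$, and let $v_1,\dots,v_W$ be the Gaussian velocities of the first $W$ iterations.

**Case 1: $\eta\ge2^{-d}$.** Let $\mathcal E$ be the set of velocities that have norm less than 1, or whose direction is exceptional for $x$ in Theorem 1. Its standard Gaussian measure is at most $2^{1-cd}$.

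Put $\bar v=-\frac\eta2\nabla f(x)$, so that $\|\bar v\|\le c_1\sqrt d/2$. Applying the Cauchy–Schwarz inequality to the Gaussian likelihood ratio gives

$$\Pr[v_k+\bar v\in\mathcal E]\le\Pr[v_k\in\mathcal E]^{1/2}\,e^{\|\bar v\|^2/2}\le2^{-cd/3}.$$

With probability at least $1-W2^{-cd/3}\ge1-2^{-c_1d}$, none of the vectors $v_k+\bar v$ lies in $\mathcal E$.

On this event, consider an iteration that starts at $x$. Its first flight has length at least $\eta\ge\delta$, so it contains more than $W$ reflections. Either the cap rejects the proposal or the budget runs out. By induction, the state remains $x$ throughout.

**Case 2: $\eta<2^{-d}$.** With probability at least $1-We^{-d/2}$, all $\|v_k\|$ are at most $2\sqrt d$. Reflections preserve the speed, and a leapfrog step changes it by at most $\eta G\le\sqrt d$. Every state reached therefore has norm at most

$$4^{-d}+W(W+2)\sqrt d\;2^{-d}\le2^{-d/2}.$$

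**Target mass.** For $x=\sum_k\alpha_kg_k\in S$ we have $\|x\|\ge\tau^\top x\ge\sum_k\alpha_k$. Hence $S\cap\mathbb B(0,\rho)\subset\rho S$ for every $\rho>0$. In particular, $\operatorname{vol}K\ge\frac12\operatorname{vol}S$. The diameter of $K$ is at most $\sqrt2$, so

$$\Pi\big(\mathbb B(0,2^{-d/2})\big)\le2e^{\sqrt2G}\,2^{-d^2/2}\le2^{-d}.\qquad∎$$

**Proof of Corollary 1(a).** The bound for ReHMC is Theorem 2. For the Billiard Walk, let $\bar\Lambda$ be the mean trajectory length.

If $\bar\Lambda\ge2^{-d}$, each drawn length is below $\delta=4^{-d}$ with probability at most $2^{-d}$. We add these events to the union bound of Case 1. The argument is the same whether or not the length is redrawn after a rejection.

If $\bar\Lambda<2^{-d}$, Markov's inequality shows that the first $W$ lengths sum to more than $2^{-d/2-1}$ with probability at most $2W2^{-d/2}$. We conclude as in Case 2.

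Finally, $K$ lies in a unit ball and $B$ has radius $2^{-O(d^3)}$. So the uniform distribution on $B$ is $2^{O(d^4)}$-warm. With $\gamma\le d$, the bound of Lovász and Vempala is $O(d^8)$. ∎

**Proof of Corollary 1(b).** Take $K$ and $B$ from part (a) in dimension $d_0=\lfloor c_2d^{1/4}\rfloor$, for a small constant $c_2>0$. Let $r$ be the inradius of $K$, and put $K'=K\times[-r,r]^{d-d_0}$.

This polytope has $O(d_0^2)+2(d-d_0)\le3d$ facets and $\gamma^2\le d_0^2+d\le2d$. It is in John's position, because the contact points of the two factors together satisfy John's conditions. For small $c_2$, the uniform distribution on $B\times[-r,r]^{d-d_0}$ is $2^d$-warm.

A billiard trajectory in $K'$ projects to one in $K$ and has at least as many reflections. The projected velocity is standard Gaussian in $\mathbb R^{d_0}$. The proof of Theorem 2, applied to this projection, gives the bound $2^{\Omega(d_0)}$ for ReHMC.

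For the Billiard Walk, the projected direction is uniform. The projection shortens a trajectory by a factor larger than $2^{d_0/2}$ with probability $O(\sqrt d\,2^{-d_0/2})$. If $\bar\Lambda\ge2^{-d_0}$, the projected length is therefore below $4^{-d_0}$ with probability $O(\sqrt d\,2^{-d_0/2})$, and the proof of part (a) applies. The case $\bar\Lambda<2^{-d_0}$ is unchanged.

The bound of Lovász and Vempala is $O(d^2\cdot2d\cdot d)=O(d^4)$. ∎

## F. Proof of Proposition 1

It suffices to treat $\beta=1$. Let the particle have unit speed, and let $u_1,\dots,u_N$ be the absolute values of the normal components of its velocity at the reflections.

The quantity $x^\top v$ stays in $[-R,R]$ and grows at rate 1 between reflections. Every facet hyperplane is at distance at least $r$ from $0$, so $x^\top v$ drops by at least $2ru_i$ at the $i$-th reflection. Hence

$$\sum_iu_i\le\frac{\Lambda+2R}{2r}.$$

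Put $s=(\Lambda+2R)/(rt)$. At most $t/2$ of the $u_i$ exceed $s$. So $N>t$ implies that the number $N_s$ of reflections with $u_i\le s$ exceeds $t/2$.

The uniform distribution on $K\times\mathbb S^{d-1}$ is invariant under the billiard flow. The standard formula for its flux through the boundary (see Chernov, 1997) gives

$$\mathbb E N_s=\Lambda\,\frac{\operatorname{vol}_{d-1}(\partial K)}{\operatorname{vol}(K)}\;\mathbb E\big[\omega_1\mathbf 1\{0\le\omega_1\le s\}\big],$$

where $\omega$ is uniform on $\mathbb S^{d-1}$. Decomposing $K$ into cones over its facets shows that the volume ratio is at most $d/r$. For $d\ge3$, the density of $\omega_1$ is at most $\sqrt d$. Thus $\mathbb EN_s\le\Lambda d^{3/2}s^2/(2r)$, and Markov's inequality yields

$$\Pr[N>t]\le\frac{2\,\mathbb EN_s}t\le d^{3/2}s^2\,\frac\Lambda{rt}\le d^{3/2}s^3.\qquad∎$$
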